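# Hit-and-run into a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hit-and-run search draws a uniformly random line through its current point and moves to a point of its choice on that line. Jägersküpper showed that even a perfect line search, which knows the optimum $x^*\in\mathbb R^n$, needs $\Theta(n)$ steps to halve the distance from $x^*$. We ask what happens when the search must stay in a convex set $K$ with non-empty interior and $x^*$ lies on the boundary, for instance in a corner.

Let $\alpha$ be the degree of the positive harmonic function of the tangent cone of $K$ at $x^*$, and let $N=n+\alpha$. We prove that the best search, which may know $K$ and $x^*$, needs $(2\ln2+o(1))N$ steps per halving in the long run, provided that $\theta N/\ln N\to\infty$. Here $\theta$ is the relative inradius of the cone. Without this proviso, the number lies between $\Omega(N/\ln^3N)$ and $O(N)$. As $n\to\infty$, feasibility thus slows the best search by a factor of $3/2$ at the apex of the semidefinite cone, $2$ at a vertex of a cube, and about $1.38\sqrt n$ at a vertex of a regular simplex. The lower bounds hold for every line-search strategy.

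## 1 Introduction

Many direct-search heuristics move along random lines. To judge such a method in high dimension, one has to know how the number of steps that halve the approximation error grows with the dimension $n$. Jägersküpper (2007a) settled the order of this number for the best conceivable method. He grants the search a *perfect line search*, which returns the point of the line closest to the optimum $x^*$. He proves for $n\ge4$ that the error then shrinks by an expected factor between $1-1/n$ and $1-1/(2n)$ per step. The distribution that he computes amounts to $(2\ln2+o(1))n$ steps per halving in the long run.

His methods are modelled on the hit-and-run walk in a convex set $K$, with an oracle for the objective in place of the membership oracle. That walk is known for getting *out of* a corner quickly (Lovász and Vempala, 2006). In constrained optimization both oracles are present, and the optimum often lies in a corner. So how quickly can hit-and-run be steered *into* a corner, if it must never leave $K$?

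The unconstrained argument does not answer this. It uses that all points at the same distance from $x^*$ are equally good. In a corner they are not, since a step that gains much distance may end close to many walls, where most chords are short. The line search has to trade progress against room for later steps.

We determine the outcome of this trade-off. The tangent cone of $K$ at $x^*$ carries a positive harmonic function that vanishes on its boundary and is homogeneous of some degree $\alpha$. The best feasible search turns out to be as fast as the best unconstrained search in dimension

$$N=n+\alpha .$$

More precisely, let $\theta$ be the largest radius of a ball in the cone whose centre has distance one from the apex. The optimal long-run number of steps per halving is

$$\bigl(2\ln2+O(\eta)\bigr)N,\qquad\text{where}\quad \eta:=\Bigl(\frac{\ln N}{\theta N}\Bigr)^{1/3},$$

whenever $\eta$ is below an absolute constant. For all other cones, $N$ is still the right order up to a factor $O(\ln^3N)$. The method that attains these bounds knows $K$ and $x^*$, just as the perfect line search knows $x^*$. The lower bounds apply in particular to all feasible black-box methods of hit-and-run type.

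## 2 The Framework for Feasible Hit-and-Run Methods

Optimization along random lines has been analysed for particular line searches, for instance by Zabinsky et al. (1993) and by Stich, Müller, and Gärtner (2013). Jägersküpper (2007b) gives lower bounds for methods that draw several isotropic samples per step. Those bounds do not depend on a feasible set. For constrained problems, Chotard, Auger, and Hansen (2015) study an evolution strategy under one linear constraint. Closest to our question is Arnold (2013), who analyses one evolution strategy in a circular cone by means of an approximate model. Mixing bounds for hit-and-run, such as the recent ones of Kook and Vempala (2026), concern a walk that is not steered.

The exponent $\alpha$ is classical. It governs how long Brownian motion and random walks survive in a cone (DeBlassie, 1987; Bañuelos and Smits, 1997; Denisov and Wachtel, 2015). Our proofs also draw on three known ideas. The first is the logarithmic transformation of stochastic control (Fleming, 1978). The second is to view online choices along Gaussian vectors as a drift added to Brownian motion, as Fiedler et al. (2026) do for vector balancing. The third is regularization by sup- and inf-convolution (Lasry and Lions, 1986).

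Let $n\ge2$, let $K\subset\mathbb R^n$ be closed and convex with non-empty interior, and let $x^*=0\in\partial K$. Starting from a given $x_0\in K\setminus\{0\}$, a *feasible hit-and-run method* repeats the following for $k=1,2,\dots$

1. Draw a standard Gaussian vector $g_k$, independently of the past.
2. Choose $t_k\in\mathbb R$ such that $x_{k-1}+t_kg_k\in K$.
3. Set $x_k:=x_{k-1}+t_kg_k$.

The choice of $t_k$ may be randomized and may depend on $K$, $x^*$, $g_k$, and the entire past. The error $|x_k|$ may increase. Almost surely it never vanishes. The *speed* $\rho$ is the supremum of all numbers $s$ for which some method achieves $\liminf_k\frac1k\ln(1/|x_k|)\ge s$ almost surely. The optimal long-run number of steps per halving is $(\ln2)/\rho$.

Let $C:=\bigcup_{\lambda>0}\lambda\operatorname{int}K$ be the open tangent cone, so that $K\subset\overline C$. Put

$$\theta:=\max_{|x|=1}\operatorname{dist}(x,\mathbb R^n\setminus C)\in(0,1],$$

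and let $x^\circ$ attain this maximum. Let $\lambda_1$ be the first Dirichlet eigenvalue of the spherical domain $C\cap S^{n-1}$, and let $\phi$ be its positive eigenfunction with $\max\phi=1$. Define $\alpha>0$ by $\alpha(\alpha+n-2)=\lambda_1$. Since $C$ lies in a half-space, $\alpha\ge1$. We put

$$H(x):=|x|^\alpha\phi(x/|x|)\ \text{ on }C,\qquad H:=0\ \text{ elsewhere},\qquad \beta:=n+2\alpha .$$

The function $H$ is continuous, harmonic in $C$, and hence subharmonic on $\mathbb R^n$.

It is also log-concave. Indeed, the probability that Brownian motion from $x$ stays in $C$ until time $s$ is log-concave in $x$ (Brascamp and Lieb, 1976). As $s\to\infty$, this probability is asymptotic to a constant times $H(x)s^{-\alpha/2}$ (Bañuelos and Smits, 1997). By homogeneity it follows that $F:=H^{1/\alpha}$ is concave and superadditive on $\overline C$.

A positive harmonic function on a ball of radius $\theta$ has logarithmic gradient at most $n/\theta$ at the centre. With Euler's relation at $x^\circ$, this gives $\alpha\le n/\theta$, so that $\theta N\le2n$. Consequently,

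$$\frac{\ln N}{N}\le\eta^3\qquad\text{and}\qquad\frac{\ln N}{n}\le2\eta^3. \tag{1}$$

Throughout, $g$ is a standard Gaussian vector, and implied constants are absolute. For $x\neq0$ let $Y:=-\ln\sin\angle(x,g)$, the logarithmic gain of the unconstrained perfect line search. In coordinates with $x$ on the first axis, the angle between $g$ and that axis is at least the corresponding angle in the plane of the first two coordinates. Since $\frac2\pi\arcsin s\le s$, we get

$$\ln\frac{|x|}{|x+tg|}\le Y\ \text{ for all }t,\qquad \mathsf P\{Y>u\}\le e^{-u}. \tag{2}$$

We pass from single steps to speeds by the strong law of large numbers for martingale differences with bounded second moments.

## 3 Two Potential Functions

For $z\in C$ let $a:=\nabla\ln H(z)$, so that $\langle a,z\rangle=\alpha$. Define

$$R(y):=\ln H(z)+\langle a,y\rangle-\ln H(z+y)\in[0,\infty].$$

This function is convex and lower semicontinuous, with $R(0)=0$. Since $H$ is subharmonic,

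$$\mathsf E\exp\bigl(t\langle a,g\rangle-R(tg)\bigr)\ge1\qquad\text{for all }t. \tag{3}$$

Our starting point is the potential

$$V(x):=\beta\ln|x|-\ln H(x),$$

which satisfies $V(\lambda x)=V(x)+N\ln\lambda$. For the orthant it equals $3n\ln|x|-\sum_i\ln x_i$ up to a constant, and so resembles the potential of Karmarkar (1984).

The following informal calculation motivates the proofs. At a unit vector $z=x$, the gradient $h=\beta x-a$ of $V$ satisfies $|h|^2=\beta n+|a|^2$. If $R(tg)$ were nearly constant and (3) nearly tight, then $R(tg)\approx t^2|a|^2/2$. This would give

$$V(x+tg)-V(x)\approx t\langle h,g\rangle+t^2|h|^2/2 .$$

The best $t$ would then gain half the square of a standard normal variable, that is, $1/2$ on average, wherever $x$ is.

Close to a wall this approximation fails. The next two lemmas are the one-sided versions that we can prove. Both allow for a small Euclidean perturbation $v$.

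**Lemma 1.** *For $\sigma>0$ let $\tilde R(y):=\min_v\{R(y+v)+|v|^2/(2\sigma^2)\}$. If $|t|\le\sigma/2$, then*

$$\mathsf E\,\tilde R(tg)\le\tfrac12t^2|a|^2\,(1+6|t|/\sigma).$$

*Proof.* The transport inequality of Talagrand (1996), in the dual form of Bobkov and Götze (1999), states that

$$\ln\mathsf E\exp\Bigl(\inf_y\{\psi(y)+|g-y|^2/2\}\Bigr)\le\mathsf E\,\psi(g)$$

for integrable $\psi$. For a convex differentiable $\Phi$, take $\psi=-\Phi+|\nabla\Phi|^2/2$. The infimum is then at least $-\Phi(g)$, so

$$\ln\mathsf E\,e^{-\Phi(g)}\le-\mathsf E\,\Phi(g)+\tfrac12\mathsf E|\nabla\Phi(g)|^2 .$$

The Moreau envelope $\tilde R$ is convex and differentiable, with $0\le\tilde R(y)\le|y|^2/(2\sigma^2)$. Its gradient is $-v/\sigma^2$ for the minimizing $v$, whence $|\nabla\tilde R|^2\le2\tilde R/\sigma^2$.

Take $\Phi(g)=\tilde R(tg)-t\langle a,g\rangle$ and $D:=\mathsf E\tilde R(tg)$. As $\tilde R\le R$, the left side of the last display is non-negative by (3). Minkowski's inequality yields $\sqrt{2D}\le|t|\,(|a|+\sqrt{2D}/\sigma)$. Finally, $(1-s)^{-2}\le1+6s$ on $[0,1/2]$. ∎

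**Lemma 2.** *Let $G\ge|a|$, $L\ge2$, and $\kappa\ge64L^2$. Suppose that $R(v)\le32G^2|v|^2/\kappa$ whenever $|v|\le\kappa/(8G)$. Then for each $t$ with $|t|G\le L$, with probability at least $1-e^{-L^2}$,*

$$R(tg)\ge\tfrac12t^2|a|^2-132\,L\kappa^{-1/2}\,t^2G^2-2e^{-L^2}.$$

*Proof.* Let $\ell$ be such that $A:=\{u:R(tu)\le\ell\}$ has Gaussian measure at least $e^{-L^2}$. It suffices to show that $\ell$ is at least the stated bound.

Gaussian concentration, in the form $\mathsf E\exp(\operatorname{dist}(g,A)^2/4)\le1/\mathsf P\{g\in A\}$ (Maurey, 1991), shows that $\operatorname{dist}(g,A)\le4L$ with probability at least $1-e^{-3L^2}$. Put $\delta:=4L/\sqrt\kappa\le1/2$. On that event we can write

$$(1-\delta)tg=(1-\delta)tu+\delta v\qquad\text{with } u\in A,\quad |v|\le|t|\sqrt\kappa\le\kappa/(8G).$$

By convexity, $(1-\delta)tg$ then lies in the closed convex set $D:=\{R\le\ell'\}$, where $\ell':=\ell+32\delta t^2G^2$. Note that $0\in D$ and $z+D\subset C$.

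Let $W$ be a Brownian motion from $0$, and let $s:=(1-\delta)^2t^2$. We have shown that $\mathsf P\{W_s\notin D\}\le e^{-3L^2}$. Every point outside $D$ lies on the boundary of a half-space disjoint from $D$. By the strong Markov property, $W$ therefore leaves $D$ before time $s$ with probability at most $2e^{-3L^2}$.

Let $\mathcal S$ be the event that it does not. Since $H$ is positive and harmonic in $C$,

$$1\ge\mathsf E\Bigl[\frac{H(z+W_s)}{H(z)};\mathcal S\Bigr]\ge e^{-\ell'}\,\mathsf E\bigl[e^{\langle a,W_s\rangle};\mathcal S\bigr]\ge e^{-\ell'+s|a|^2/2}\bigl(1-\sqrt2\,e^{-L^2}\bigr).$$

The last step uses Cauchy–Schwarz on the complement of $\mathcal S$, together with $s|a|^2\le L^2$. Taking logarithms gives $\ell\ge t^2|a|^2/2-33\delta t^2G^2-2e^{-L^2}$. ∎

We now build the perturbation into the potential. Whenever the following construction is used, we assume $\eta<\eta_0$ for a sufficiently small absolute constant $\eta_0$. Put

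$$r:=\frac{\eta\theta}2,\qquad\kappa:=\frac{Nr}2=\frac{\ln N}{4\eta^2}.$$

In particular $r\ge1/N$. On the open ball $B$ of radius $r$ about $\eta x^\circ$, let

$$\Psi(w):=-\kappa\ln\bigl(1-|w-\eta x^\circ|^2/r^2\bigr).$$

The two potentials are

$$U_+(x):=\max_{w\in B}\bigl\{\beta\ln|x|-\ln H(x+|x|w)-\Psi(w)\bigr\}\qquad(x\in\overline C\setminus\{0\}),$$

$$U_-(x):=\min_{w\in B}\bigl\{\beta\ln|x|-\ln H(x-|x|w)+\Psi(w)\bigr\}\qquad(x\ne0).$$

The first will limit every method, and the second will guide a good one. Both satisfy $U_\pm(\lambda x)=U_\pm(x)+N\ln\lambda$. The function $U_-$ is lower semicontinuous and equals $+\infty$ outside $C$.

Every $w\in B$ has $|w|\le2\eta$, and the ball of radius $r$ about $w$ lies in $C$. For a unit vector $u$ with $F(u)=1$, superadditivity thus gives $F(x+w)\ge F(w)\ge F(ru)\ge1/N$ for all $x\in\overline C$. Together with $H(x)\le|x|^\alpha$, this yields

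$$\bigl|U_+(x)-N\ln|x|\bigr|\le N\ln N,\qquad U_-(x)\ge N\ln|x|-N. \tag{4}$$

The choice $w=\eta x^\circ$ shows that $U_-$ is bounded near $x^\circ$.

Fix a sign and a unit vector $x$ with $U_\pm(x)$ finite. Let $w$ be optimal, and let $a$ and $R$ belong to the point $z:=x\pm w\in C$. Put

$$G:=\sqrt{|a|^2+\beta n},\qquad h:=\beta x-a .$$

We have $|a|\ge\alpha/|z|\ge\alpha/2$ and $\alpha^2+\beta n=N^2$. Euler's relation gives $|h|^2=G^2\pm2\beta\langle a,w\rangle$. Hence

$$G\ge N/2,\qquad\beta\le4G,\qquad\bigl||h|^2-G^2\bigr|\le16\eta G^2. \tag{5}$$

**Lemma 3.** *For $y,v\in\mathbb R^n$ put $q:=\bigl||x+y|-1\bigr|$ and*

$$\mathcal E(y,v):=32G^2|v|^2/\kappa+30\eta Gq .$$

*Suppose that $G|v|\le\kappa/8$ and $\eta Gq\le\kappa/48$. For the sign $+$, suppose also that $x+y\in\overline C$. Then, for the respective sign,*

$$U_+(x+y)-U_+(x)\ge\beta\ln|x+y|-\langle a,y\rangle+R(y+v)-\mathcal E(y,v),$$

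$$U_-(x+y)-U_-(x)\le\beta\ln|x+y|-\langle a,y\rangle+R(y+v)+\mathcal E(y,v).$$

*Proof.* For both signs, optimality of $w$ gives $\nabla\Psi(w)=-a$. At distance $d$ from $\partial B$ we have $|\nabla\Psi|\ge\kappa/d-\kappa/r$, and the Hessian of $\Psi$ has norm at most $2\kappa/d^2$. Since $|a|\le G$ and $\kappa/r\le G$, the point $w$ has distance at least $\kappa/(2G)$ from $\partial B$. Thus

$$\Psi(w+u)\le\Psi(w)-\langle a,u\rangle+16G^2|u|^2/\kappa\qquad\text{for }|u|\le\kappa/(4G).$$

As $\kappa/G\le r$, the hypotheses imply $|v|\le\eta$ and $q\le1/2$. Therefore

$$w':=\frac{w\pm v}{|x+y|}=w\pm v+u'\qquad\text{with}\quad|u'|\le6\eta q\le\kappa/(8G).$$

It follows that $w'\in B$ and

$$\Psi(w')-\Psi(w)\le\mp\langle a,v\rangle+32G^2|v|^2/\kappa+5G|u'|\le\mp\langle a,v\rangle+\mathcal E(y,v).$$

Use $w'$ in the definition of $U_\pm(x+y)$. The argument of $H$ becomes $z+y+v$, and the terms $\langle a,v\rangle$ cancel. ∎

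## 4 General Lower Bound

We first show that no line search lowers $U_+$ by much more than $1/2$ on average.

**Lemma 4.** *Let $\eta<\eta_0$ and $x\in\overline C\setminus\{0\}$. Put*

$$\Gamma:=U_+(x)-\inf\{U_+(x+tg):x+tg\in\overline C\}\ge0 .$$

*Then $\mathsf E\,\Gamma\le1/2+O(\eta)$ and $\mathsf E\,\Gamma^2=O(N^2\ln^2N)$.*

*Proof.* By (2) and (4), $\Gamma\le2N\ln N+NY$. This proves the second claim.

Next, $U_+$ is quasi-convex on every chord of $\overline C$ that misses $0$. It suffices to check this for each fixed $w$. A sublevel set then consists of the points $y\in\overline C$ with $F(y+|y|w)\ge c|y|^{\beta/\alpha}$, for some $c>0$. The ratio

$$F(y+sw)/s^{\beta/\alpha}=s^{1-\beta/\alpha}F(y/s+w)$$

is non-increasing in $s$. So the sublevel set is the projection of the convex set

$$\{(y,s):\ y\in\overline C,\ s\ge|y|,\ F(y+sw)\ge cs^{\beta/\alpha}\}.$$

Now assume $|x|=1$, as we may. Put

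$$L:=40\sqrt{\ln N},\qquad\xi:=\langle x,g\rangle,\qquad\zeta:=\langle h,g\rangle/G,\qquad\tau:=tG .$$

Lemma 3 with $y=0$ gives the hypothesis on $R$ in Lemma 2, and $L/\sqrt\kappa=80\eta$. Call $g$ *good* if

- $|\xi|\le L/8$ and $|\zeta|\le L/8$;
- $\bigl||g|^2-n\bigr|\le\eta n$;
- the bound of Lemma 2 holds at $\tau=jL/N^2$ for all integers $j$ with $|j|\le N^2$.

The first condition fails with probability $O(N^{-6})$, since $\zeta$ has variance at most $2$. The second fails with probability at most $2e^{-n\eta^2/8}$, which is $O(N^{-6})$ by (1). A union bound gives the same for the third. By Cauchy–Schwarz, the vectors that are not good contribute $O(N^{-2}\ln N)=O(\eta)$ to $\mathsf E\,\Gamma$.

Let $g$ be good and $|\tau|\le L$. On either side of $0$, the function $t\mapsto R(tg)$ is non-decreasing in $|t|$. Rounding $\tau$ towards $0$ to the grid therefore gives

$$R(tg)\ge\tfrac12t^2|a|^2-O(\eta)(1+\tau^2).$$

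Put $u:=|x+tg|^2-1=2t\xi+t^2|g|^2$. Since $|g|^2\le4G$, the step $y=tg$ satisfies

$$Gq\le G|u|\le\xi^2+5\tau^2\le6L^2 .$$

In particular $\eta Gq\le\kappa/48$, and $|u|=O(\eta^3)$ by (1). From $\ln(1+u)\ge u-u^2$ and (5) we obtain

$$\beta\ln|x+tg|\ge t\beta\xi+\tfrac12t^2\beta n-O(\eta)(\xi^2+\tau^2).$$

If $x+tg\in\overline C$, Lemma 3 with $v=0$ now yields, for an absolute constant $c$,

$$U_+(x+tg)-U_+(x)\ge\tau\zeta+\tfrac12\tau^2-c\eta(1+\xi^2+\tau^2). \tag{6}$$

The right side is positive at $\tau=\pm L$. By quasi-convexity, no point of the chord with $|\tau|>L$ improves on $x$. Minimizing (6) over $\tau$, we find that every good $g$ satisfies

$$\Gamma\le\frac{\zeta^2}{2(1-2c\eta)}+c\eta(1+\xi^2).$$

Since $\mathsf E\zeta^2\le1+16\eta$, the first claim follows. ∎

Consider any feasible method, and let $\Gamma_i$ be the variable of Lemma 4 for $x_{i-1}$ and $g_i$. By (4),

$$N\ln(|x_0|/|x_k|)\le2N\ln N+\Gamma_1+\dots+\Gamma_k. \tag{7}$$

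The law of large numbers turns this into a bound on the speed. Moreover, $\mathsf E\sum_{i\le S}\Gamma_i\le(1/2+O(\eta))\,\mathsf ES$ for every stopping time $S$, so (7) also bounds expected runtimes.

It remains to treat cones with $\eta\ge\eta_0$, that is, with $\theta=O(\ln N/N)$. Here we use that the cone is thin. Let $M$ be the set of unit vectors $\nu$ with $\langle\nu,\cdot\rangle\ge0$ on $C$, and let $m=\sum_ic_i\nu_i$ be the point of minimal norm in the convex hull of $M$. Since $C$ is open, $m\ne0$. Minimality gives $\langle\nu,m/|m|\rangle\ge|m|$ for all $\nu\in M$, and hence $|m|\le\theta$.

Let $x$ and $x'=x+tg$ lie in $\overline C$, with $|x'|\le|x|=1$. Then

$$|t|\sum_ic_i|\langle\nu_i,g\rangle|\le\langle m,x+x'\rangle\le2\theta,$$

so that

$$1-|x'|\le|t\langle x,g\rangle|\le Q:=\frac{2\theta\,|\langle x,g\rangle|}{\sum_ic_i|\langle\nu_i,g\rangle|}.$$

Put $\ell:=2+\ln(1/\theta)$ and $p:=1-1/\ell$. Each ratio $|\langle x,g\rangle/\langle\nu_i,g\rangle|$ is at most one plus the modulus of a standard Cauchy variable. By convexity of $s\mapsto s^{-p}$,

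$$\mathsf E\min\{Q,1\}\le\mathsf E\,Q^p=O\bigl(\theta^p/(1-p)\bigr)=O(\theta\ell).$$

The gain $\ln(1/|x'|)$ is at most $2Q$ if $Q\le1/2$, and at most $Y$ in any case. Hence it is at most $2\ell\min\{Q,1\}+(Y-\ell)_+$. By (2), this variable has mean $O(\theta\ell^2)$ and a second moment bounded independently of $x$. Finally, $\theta\ell^2$ increases with $\theta\in(0,1]$, so it is $O(\ln^3N/N)$ for the cones in question. This completes the proof of the lower bound.

**Theorem 5.** *Every feasible hit-and-run method satisfies, almost surely,*

$$\limsup_{k\to\infty}\frac1k\ln\frac1{|x_k|}\le\begin{cases}(1+O(\eta))/(2N)&\text{if }\eta<\eta_0,\\[2pt] O(\ln^3N/N)&\text{in every case.}\end{cases}$$

*If $\eta<\eta_0$, the expected number of steps until the error is at most $2^{-b}|x_0|$ is at least $(2-O(\eta))\,N\,(b\ln2-2\ln N)$.*

## 5 A Line Search that Meets the Bound

The good line search minimizes $U_-$ along the line. It stays in $C$, because $U_-$ is infinite elsewhere.

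**Lemma 6.** *Let $\eta<\eta_0$ and $U_-(x)<\infty$. Put $\Gamma:=U_-(x)-\min_tU_-(x+tg)\ge0$. Then $\mathsf E\min\{\Gamma,\kappa\}\ge1/2-O(\eta)$.*

*Proof.* Assume $|x|=1$. Put $\hat h:=h/|h|$ and write $g=\zeta\hat h+g_\perp$ with $g_\perp\perp\hat h$. We try the step $y=tg$ with $t:=-\zeta/G$.

Lemma 1 requires a step length that is independent of the direction. So let $\zeta'$ be a further independent standard normal variable. Then $g':=\zeta'\hat h+g_\perp$ is standard Gaussian and independent of $t$. Take $\sigma^2:=\kappa/(128G^2)$, let $v'$ be the minimizer in the definition of $\tilde R(tg')$, and put $v:=t(\zeta'-\zeta)\hat h+v'$. Then $y+v=tg'+v'$, and

$$R(y+v)+\mathcal E(y,v)\le X:=\tilde R(tg')+64\zeta^2(\zeta'-\zeta)^2/\kappa+30\eta Gq .$$

From $\ln(1+u)\le u$ we also have

$$\beta\ln|x+y|-\langle a,y\rangle\le-\zeta^2|h|/G+\tfrac12\beta t^2|g|^2 .$$

We claim that on the event $A:=\{\zeta^2\le\kappa/512\}$,

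$$\min\{\Gamma,\kappa\}\ge\zeta^2|h|/G-\tfrac12\beta t^2|g|^2-X. \tag{8}$$

On $A$ we have $\zeta^2|h|/G\le\kappa/256$. If the right side of (8) is not positive, there is nothing to prove. Otherwise $\mathcal E(y,v)\le X\le\kappa/256$. This implies both hypotheses of Lemma 3, and that lemma gives (8).

We take expectations over $A$, using (1), (5), and $\kappa^{-1/2}\le2\eta$. First,

$$\mathsf E\bigl[\zeta^2|h|/G;A\bigr]\ge1-O(\eta),\qquad\mathsf E\bigl[\tfrac12\beta t^2|g|^2\bigr]=\frac{\beta(n+2)}{2G^2}=\frac{\beta n}{2G^2}+O(\eta).$$

On $A$ we have $|t|\le\sigma/2$. Conditioning on $\zeta$, Lemma 1 gives

$$\mathsf E\bigl[\tilde R(tg');A\bigr]\le\frac{|a|^2}{2G^2}+O(\eta).$$

The other two terms of $X$ have mean $O(\eta)$, because $Gq\le2|\zeta\langle x,g\rangle|+\zeta^2|g|^2/G$. Since $\beta n+|a|^2=G^2$, the lemma follows. ∎

For arbitrary $\eta$, minimizing $V$ itself still gains a constant. Let $z=x\in C$ be a unit vector, and define $G$ and $h$ as before, so that now $|h|=G$. For $t=s/G$ with $0<s\le1$,

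$$V(x+tg)-V(x)\le s\langle h,g\rangle/G+\tfrac12\beta t^2|g|^2+R(tg).$$

The first term is at most $-s$ with probability greater than $0.15$. The second has mean at most $s^2/2$, so it exceeds $s/4$ with probability at most $2s$. For the third, (3) gives

$$\mathsf E\bigl[e^{t\langle a,g\rangle}(1-e^{-R(tg)})\bigr]\le e^{s^2/2}-1\le s^2 .$$

Therefore $\mathsf P\{R(tg)>s/4\}\le\mathsf P\{\langle a,g\rangle<-2G\}+O(s)\le0.03+O(s)$. For a small absolute constant $s$, the potential thus drops by at least $s/2$ with probability at least $0.1$.

To obtain a method in $K$, suppose first that $K$ contains all points of $C$ near $0$, as it does for polyhedra. Let $U$ be $U_-$ or $V$. Since $U(x)\ge N\ln|x|-N$, a sufficiently low sublevel set of $U$ lies in $K$. By scaling, this set contains a ball. The method stands still until a line meets that ball, which almost surely happens. It jumps into the ball and from then on minimizes $U$ along each line. By the law of large numbers, its speed is at least $(1/2-O(\eta))/N$ for $U_-$, and $\Omega(1/N)$ for $V$.

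For general $K$, apply this construction to the convex cones

$$C_j:=\{x\in C:\operatorname{dist}(x,\partial C)>|x|/j\}.$$

The compact set $\overline{C_j}\cap S^{n-1}$ lies in $\lambda\operatorname{int}K$ for some $\lambda$, so $K$ contains all points of $C_j$ near $0$. Every compact subset of $C$ lies in $C_j$ for large $j$. Hence the relative inradii converge to $\theta$. The eigenvalues converge to $\lambda_1$, which is an infimum over compactly supported test functions. Letting $j\to\infty$ and recalling Theorem 5, we arrive at the main result.

**Theorem 7.** *There are absolute constants $\eta_0,c>0$ with the following property. Let $K\subset\mathbb R^n$, $n\ge2$, be closed and convex with non-empty interior, and let $x^*\in\partial K$. From any starting point in $K\setminus\{x^*\}$, the speed of feasible hit-and-run search satisfies*

$$\frac1{cN}\le\rho\le\frac{c\ln^3N}{N}.$$

*If $\eta=(\ln N/(\theta N))^{1/3}<\eta_0$, then*

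$$|2N\rho-1|\le c\eta .$$

## 6 Some Particular Corners

**Theorem 8.** *For the following families, as $n\to\infty$, the optimal long-run number of steps per halving is $(\ln2+o(1))$ times the entry in the right column.*

| Position of $x^*$ | Asymptotic value of $2N$ |
|---|---|
| smooth boundary point | $2n$ |
| apex of a circular cone of fixed half-angle $\varphi\in(0,\pi/2)$ | $(1+1/\sin\varphi)\,n$ |
| apex of the real semidefinite cone, in the Frobenius norm | $3n$ |
| vertex of a cube | $4n$ |
| vertex of a regular simplex | $4(\omega n/3)^{3/2}\approx2.75\,n^{3/2}$ |
| origin of the cone $x_1\le\dots\le x_n$ | $n^2$ |

*Here $-\omega=-2.338\ldots$ is the first zero of the Airy function.*

*Proof.* In the order of the table, $\theta$ is at least $1$, $\sin\varphi$, $(2n)^{-1/4}$, $n^{-1/2}$, $1/n$, and $n^{-3/2}$. For the last bound, take the centre proportional to $(i-\frac{n+1}2)_i$. For the others, take the axis of symmetry. Once the table is verified, it follows that $\eta\to0$ in each case, and Theorem 7 applies. So it remains to compute $2N=n+\beta$.

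For the half-space, the orthant, and the monotone cone, $H$ is proportional to $x_1$, to $\prod_ix_i$, and to $\prod_{i<j}(x_j-x_i)$, respectively.

For the other cones we use two standard tools. The first is Barta's comparison principle. A positive function on $C$ that is homogeneous of degree $d>0$ proves $\alpha\ge d$ if it is superharmonic. It proves $\alpha\le d$ if it is subharmonic and vanishes continuously on $\partial C$.

The second comes from the fact that $He^{-|x|^2/2}$ is the Dirichlet ground state of $-\Delta+|x|^2$ on $C$, with eigenvalue $\beta$. Optimizing over dilations gives

$$\frac{\beta^2}4=\min\Bigl\{\int|\nabla\psi|^2\cdot\int|x|^2\psi^2:\ \psi\in H_0^1(C),\ \int\psi^2=1\Bigr\}. \tag{9}$$

*Circular cone.* Write $x=(y,s)$ with $y\in\mathbb R^{n-1}$, so that $|y|<|x|\sin\varphi$ in $C$. Hardy's inequality $\int|\nabla\psi|^2\ge\frac{(n-3)^2}4\int\psi^2/|y|^2$ and Cauchy–Schwarz give $\beta\ge(n-3)/\sin\varphi$. Conversely, insert $\psi\propto|y|^{-(n-2)/2}\chi(|y|,s)$ into (9), where $\chi$ is a fixed bump function supported inside the cone near $(\sin\varphi,\cos\varphi)$. Letting $n\to\infty$ and then shrinking the support towards that point gives $\limsup\beta/n\le1/\sin\varphi$.

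*Semidefinite cone.* Consider $m\times m$ matrices, so that $n=m(m+1)/2$. On functions of the eigenvalues $\mu_i$, the Laplacian is $\sum_i\partial_i^2+\sum_{i<j}(\partial_i-\partial_j)/(\mu_i-\mu_j)$. For $\Phi=\prod_{i<j}(\mu_i+\mu_j)^{1/2}\prod_i\mu_i^p$, the mixed terms cancel and

$$\frac{\Delta\Phi}\Phi=(p^2-p)\sum_i\mu_i^{-2}-\frac14\sum_{i\ne j}(\mu_i+\mu_j)^{-2}.$$

This is negative for $p=1$ and positive for $p=1+\sqrt m$. The degree of $\Phi$ is $m(m-1)/4+pm$, so $\alpha=(1/2+o(1))n$.

*Simplex.* Let $y_1,\dots,y_n>0$ be coordinates with respect to the edges at $x^*$, scaled to length $\sqrt2$. Then

$$|x|^2=\sum_iy_i^2+\Bigl(\sum_iy_i\Bigr)^2,\qquad|\nabla\psi|^2=\sum_i(\partial_i\psi)^2-\frac1{n+1}\Bigl(\sum_i\partial_i\psi\Bigr)^2 .$$

Let $A(y)\propto\operatorname{Ai}(y-\omega)$ be normalized in $L^2(0,\infty)$, so that $A''=(y-\omega)A$. The virial identity gives $\int A'^2=\omega/3$ and $\int yA^2=2\omega/3$. Inserting $\psi\propto\prod_iA(y_i)$ into (9) yields $\beta^2/4\le(4+o(1))(\omega n/3)^3$.

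Conversely, let $p:=n/(n+1)$, $\Phi:=\prod_iA(y_i)^p$, and $s:=A'/A$. Then

$$\frac{\Delta\Phi}\Phi=\Delta\ln\Phi+|\nabla\ln\Phi|^2\le p^2\sum_i\bigl(s'(y_i)+s(y_i)^2\bigr)=p^2\sum_i(y_i-\omega)\le p^2(|x|-\omega n).$$

Dilate any admissible $\psi$ so that $\int|x|^2\psi^2=(2\omega n/3)^2$. Then

$$\int|\nabla\psi|^2\ge-\int\psi^2\,\frac{\Delta\Phi}\Phi\ge p^2\,\frac{\omega n}3 .$$

By (9), $\beta^2/4\ge4p^2(\omega n/3)^3$. ∎

## 7 Discussion and Conclusion

The condition on $\eta$ in Theorem 7 cannot simply be dropped. Take a planar wedge of half-angle $\varphi\to0$, for which $N=2+\pi/(2\varphi)$. From any point, one wall is at angular distance at least $\varphi$. Suppose the line deviates towards that wall, by an angle $\gamma\in[\varphi,\pi/4]$, from the direction to the apex. By the law of sines, a feasible step then multiplies the error by $\sin\gamma/\sin(\gamma+\varphi)$. This is a logarithmic gain of $\Omega(\varphi/\gamma)$. Integrating over $\gamma$ gives $\rho=\Omega(\ln N/N)$. So rare long chords can contribute a logarithmic factor. We do not know whether the exponent $3$ in the general bound can be lowered to $1$.

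If $K$ has diameter $D$ and contains a ball of radius $d$, then $\theta\ge d/D$. Since $N\le2n/\theta$, every boundary point can be approached with $O(nD/d)$ steps per halving in the long run. Theorem 8 shows that the true cost can be much smaller. For the cube and the regular simplex, this estimate is too large by a factor of order $\sqrt n$.

Theorem 5 covers any method that samples isotropically around its current point, one sample at a time, and discards infeasible samples. For such a method it bounds the number of samples, whatever the objective and the step-size control. It does not cover methods that adapt the distribution of directions or project infeasible points back onto $K$.

The matching line search uses the location of $x^*$, and it need not improve the objective in every step. It remains open how close a practical black-box method can come to the speed $1/(2(n+\alpha))$.

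## References

Arnold, D. V. (2013). On the behaviour of the (1,λ)-ES for a conically constrained problem. *Proc. GECCO*, 423–430.

Bañuelos, R., Smits, R. G. (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108, 299–319.

Bobkov, S. G., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

Brascamp, H. J., Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Chotard, A., Auger, A., Hansen, N. (2015). Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409.

DeBlassie, R. D. (1987). Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* 74, 1–29.

Denisov, D., Wachtel, V. (2015). Random walks in cones. *Ann. Probab.* 43, 992–1044.

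Fiedler, C., Jackson, J., Lacker, D., Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

Fleming, W. H. (1978). Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 329–346.

Jägersküpper, J. (2007a). Lower bounds for hit-and-run optimization. Technical Report CI-229/07, Universität Dortmund.

Jägersküpper, J. (2007b). General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, Universität Dortmund.

Karmarkar, N. (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4, 373–395.

Kook, Y., Vempala, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

Lasry, J.-M., Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 257–266.

Lovász, L., Vempala, S. (2006). Hit-and-run from a corner. *SIAM J. Comput.* 35, 985–1005.

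Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1, 188–197.

Stich, S. U., Müller, C. L., Gärtner, B. (2013). Optimization of convex functions with random pursuit. *SIAM J. Optim.* 23, 1284–1309.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Zabinsky, Z. B., Smith, R. L., McDonald, J. F., Romeijn, H. E., Kaufman, D. E. (1993). Improving hit-and-run for global optimization. *J. Global Optim.* 3, 171–192.
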